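# Nested Subgame Solving with Finite Total Loss to Off-Tree Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plays an imperfect-information game from an abstraction must answer actions that the abstraction omits. Nested subgame solving computes such answers in real time, but it relies on value estimates that other omitted actions can make wrong. We ask how much an opponent can win in total by exploiting this. We show that the amount can be made finite, even if the match never ends and the opponent has an unlimited supply of unrelated new actions.

Suppose there are $n$ private hands, dealt independently, and the opponent leaves the abstraction in at most $k$ public states. An agent that knows the value of the game can limit the opponent's expected total winnings above that value to $9nk^2$. This is optimal up to a constant factor whenever $k\le n$. With correlated hands the bound is $9n^3k^2$. If the value is unknown, no finite bound is possible, already for $n=7$ and $k=2$. In that case a polynomial-time algorithm loses only $O(nk\log(nkT))$ in $T$ rounds.

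## 1 Introduction

In poker, negotiation and security, the opponent has far more actions than an agent can plan for. The agent therefore solves an *abstraction* containing a few of them. The opponent is not bound by this choice, and may spend a long match looking for profitable *off-tree* actions.

In a perfect-information game this is a limited threat. The value of a state is a single number, and each discovery can only raise it. In an imperfect-information game a state has one value for each hand the opponent might hold. These values can be traded against one another, and they depend on how the agent played earlier. Repairing one weakness may therefore create another.

Brown and Sandholm [5] introduced *nested subgame solving*, which answers each off-tree action by solving the subgame that follows it. Their analysis bounds exploitability by the error in a set of estimated values, called *alternative payoffs*. The estimates come from the abstraction, so omitted actions can make this error large. Their agent Libratus also enlarged its abstraction between days of play, guided by the bets that its opponents used [6]. We know of no guarantee for this cycle of answering and repairing when the opponent never runs out of new actions.

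We determine how much such an opponent can win. Our bounds depend on the number $n$ of private hands and the number $k$ of public states in which he leaves the abstraction. They do not depend on the number of actions, and they assume no similarity between actions.

- If the agent knows the value of the game, her total expected loss can be kept finite. It is $O(nk^2)$ for independent hands (Theorem 1).
- No algorithm does better when $k\le n$ (Theorem 2).
- If she does not know the value, she can achieve $O(nk\log(nkT))$ in polynomial time (Theorem 3), but no finite bound (Theorem 4).

The algorithm of Theorem 1 is not computationally efficient. Throughout, actions are public and the agent's own actions are known to her.

## 2 Coin Toss with Missing Actions

We begin with the Coin Toss game of [5]. Player $P_1$ privately sees a fair coin. If he chooses Play, then $P_2$ guesses the coin and the loser pays 1. If he chooses Sell, he receives a payoff that depends on the coin. Suppose that the game has many versions of both actions, that its value is 0, and that the abstraction contains a single Play.

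Real-time solving is necessary. Let each new version of Play give $P_2$ a third option, Forfeit, and shuffle the labels of her three options. If she does not examine the new subgame, she forfeits a third of the time forever.

Real-time solving is not sufficient. In the abstraction it is optimal to guess uniformly, which gives alternative payoffs $(0,0)$ for Heads and Tails. Suppose an omitted Sell pays $(0.5,-0.5)$. Then $P_1$ can Sell with Heads and Play with Tails, and he wins $0.25$ per round.

Together with learning, however, it works. $P_2$ can achieve any pair $(\alpha,-\alpha)$ with $|\alpha|\le1$ against every Play. Each Sell that she sees restricts $\alpha$ to a smaller interval. If a Sell beats her current pair by $\delta$, the interval shrinks by at least $\delta$. Her total loss is therefore at most 2, however many actions there are.

Two things go wrong in larger games. First, with more hands the interval becomes a convex body, from which many shallow caps can be cut. An arbitrary choice among the equilibria of the enlarged abstraction can lose $\Omega(T^{1/3})$ with only six hands (Appendix E). Second, $P_2$ sees an action only if her own earlier moves lead to the state where it is played. What she learns thus depends on the strategy that she is trying to repair.

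## 3 Notation and Background

We consider two-player zero-sum games in which $P_1$'s payoff lies in $[-1,1]$. Chance deals a hand $x\in X$ to $P_1$ and a hand $y\in Y$ to $P_2$. Let $n=|X|+|Y|$. All later moves are public, so the game is a tree of *public states*, which we assume has bounded depth. Chance moves and payoffs may depend on both hands. Chance and $P_2$ have finitely many actions in each state. The set $A(s)$ of $P_1$'s actions in a state $s$ is arbitrary.

Let $\mu_s(x,y)$ be the probability that chance deals $(x,y)$ and takes its actions on the path to $s$. Hands are *independent* if every $\mu_s$ is a function of $x$ times a function of $y$. For a strategy of $P_2$, let $\pi(s,y)$ be the product of her action probabilities on the path to $s$ when she holds $y$. Define

$$r(s,x)=\sum_y\mu_s(x,y)\pi(s,y).$$

This is the probability that $P_1$ holds $x$ and reaches $s$ if he tries to. When it is positive, his *belief* $\beta(s,x)$ is the distribution on $Y$ proportional to $\mu_s(x,y)\pi(s,y)$.

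An abstraction specifies a finite nonempty set $A_0(s)\subseteq A(s)$ of *default* actions in every $P_1$ state. $P_2$ knows the game restricted to default actions. When she sees another action, she can compute the *default subgame* that follows it, in which $P_1$ is again restricted to default actions.

The game is played for $T$ rounds with fresh deals. A non-default action is *discovered* when it is first played. The *current abstraction* consists of the default and discovered actions, and all other actions are *off-tree*. A state is *attacked* once $P_1$ has played a non-default action in it.

We assume that at most $k$ states are ever attacked, including states inside the subgames of discovered actions. For example, if $P_1$ uses at most one non-default action per round, then $k$ is at most the size of the original abstraction, even if every action he uses is new.

$P_1$ knows the game, $P_2$'s algorithm, and the actions and hands of all past rounds. He does not see her random choices in the current round. A number $v\le 1$ is *achievable* if some $P_2$ strategy holds him to at most $v$ in the full game. The *value* $v^*$ is the infimum of these numbers. If $u_t$ is his payoff in round $t$, her *regret* is

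$$R_T(v)=\mathbb E\sum_{t=1}^T u_t-Tv .$$

## 4 Prior Approaches to Off-Tree Actions

### 4.1 Action Translation

Action translation treats an off-tree action as a nearby action of the abstraction [12]. Guarantees for discretized action spaces require payoffs to vary continuously with the action [14]. In poker, bets outside an abstraction can exploit translation heavily [16].

### 4.2 Nested Subgame Solving

Safe subgame solving [10, 19] and its nested forms [5, 20] compare the value of entering a subgame with an alternative payoff. We use the inexpensive method of [5], and treat its inputs as variables.

A *plan* $z$ consists of a $P_2$ strategy for the current abstraction and an alternative payoff $w(s,x)\in[-1,1]$ for each attacked state $s$ and hand $x$. Its *augmented game* is the current abstraction with one more option for $P_1$: in an attacked state he may end the game and receive $w(s,x)$. The *level* $L(z)$ is his best-response value against the plan in this game.

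Suppose $P_1$ plays $a$ in an attacked state $s$. Let $U_{s,a}(\sigma',x,\beta)$ be his best-response value in the following default subgame, when he holds $x$, her hand has distribution $\beta$, and she plays $\sigma'$. Maxmargin solving [19] finds a $\sigma'$ attaining the *shortfall*

$$\delta_{s,a}(z)=\min_{\sigma'}\ \max_{x:\,r(s,x)>0}\ \big(U_{s,a}(\sigma',x,\beta(s,x))-w(s,x)\big)^+\in[0,2].$$

An empty maximum is 0. A plan is *consistent* if its shortfall is zero for every discovered action.

**Lemma 1.** *If $v$ is achievable, there is always a consistent plan of level at most $v$. A plan that is consistent after a round restricts to a plan, of no greater level, that was consistent before it.*

Consider one round. Let $\mathcal O$ be the event that its first off-tree action is played in a state that was attacked in an earlier round. Let $\mathcal N$ be the event that some state is attacked for the first time.

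**Lemma 2.** *Suppose $P_2$ draws a plan $z$ at random and follows it. On $\mathcal O$ she answers the action $a$ in state $s$ with a strategy $\sigma'$ for the default subgame. After any other off-tree action she plays arbitrarily. Then $P_1$'s expected payoff is at most*

$$\mathbb E\,L(z)+\mathbb E\Big[\mathbf 1_{\mathcal O}\,\big(U_{s,a}(\sigma',x,\beta(s,x))-w(s,x)\big)^+\Big]+2\Pr(\mathcal N).$$

The last term sums to at most $2k$ over the match. The problem is to choose plans for which the middle term has a finite sum.

### 4.3 Enlarging the Abstraction

Double-oracle methods [18] and simultaneous abstraction and equilibrium finding [4] add actions and solve again. Double oracle can need exponentially many iterations [22]. Kubíček, Lisý and Sandholm [15] show that the choice among equilibria also matters within a single subgame solve.

Online learning algorithms for extensive-form games [2, 11, 23] have regret that grows with the number of the learner's information sets. Every new off-tree action creates new information sets, so these bounds say nothing in our setting.

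If $P_2$'s play before the attacked states is fixed, choosing alternative payoffs is close to chasing nested convex bodies [8]. It is also close to low-regret cutting-plane methods [13] and realizable online regression [1]. These problems admit bounds that do not depend on $T$. They do not have the second difficulty of Section 2, which is the source of both the factor $k^2$ and the role of the value.

## 5 Balanced Subgame Solving

Fix an achievable target $v$. Call a plan *admissible* if it is consistent and has level at most $v$. Our algorithm first spreads probability over the admissible plans, so that any large shortfall eliminates many of them. It then corrects this distribution for how often each plan visits each state.

The shortfall at $s$ depends only on the beliefs and alternative payoffs at $s$. For each scale $i\ge1$, partition the distributions on $Y$ into at most $(5\cdot2^i)^{|Y|}$ parts of $\ell_1$-diameter at most $2^{-i}$, which is possible by the usual volume bound. Partition $[-1,1]$ into intervals of length $2^{-i}$. The *cell* of a plan at $(s,i)$ records, for each $x$, either that $r(s,x)=0$, or the part containing $\beta(s,x)$ and the interval containing $w(s,x)$.

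There are at most $(6\cdot2^i)^D$ cells, where $D=n^2$. For independent hands the belief does not depend on $x$, and we may take $D=n$. Since payoffs lie in $[-1,1]$,

$$|\delta_{s,a}(z)-\delta_{s,a}(z')|\le2^{1-i}\quad\text{whenever $z,z'$ have the same cell at $(s,i)$.}\tag{1}$$

In round $t$, the *signature* of a plan is its list of cells for all attacked $s$ and all $i\le t$. Keep one admissible plan for each signature that occurs. Choose a distribution $P$ on these finitely many plans to maximize

$$\Phi(P)=\sum_{s}\sum_{i=1}^{t}2^{-i}H(P_{s,i}),\tag{2}$$

where $P_{s,i}$ is the distribution of the cell at $(s,i)$ and $H$ is entropy in nats. The use of entropy at several scales is borrowed from online algorithms [7].

Drawing a plan from $P$ would not be enough. Suppose that a few plans visit $s$ often and the others almost never do. An attack at $s$ then hurts $P_2$ whenever she sees it, yet it eliminates almost none of $P$. The following form of matrix scaling [21] removes this imbalance.

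**Lemma 3.** *Let $P$ be a distribution on a finite set, and let $r_1,\dots,r_m$ be nonnegative functions on that set. There is a distribution $Q$ such that*

$$Q(z)\,r_j(z)\le m\,P(z)\,\mathbb E_Q[r_j]\qquad\text{for all $j$ and $z$.}$$

We apply the lemma to the functions $z\mapsto r_z(s,x)$ for attacked states $s$. There are at most $nk$ of them. For independent hands, the functions for one state are proportional, so $k$ suffice. The lemma says that, given that an attacked state is reached, no plan is more than $m$ times as likely as it is under $P$.

*Balanced subgame solving* draws a plan from $Q$, follows it, and answers off-tree actions by Maxmargin solving. After the round it adds the discovered actions to the abstraction. Until the first attack it uses any admissible plan. It needs to know neither $k$ nor $T$.

**Theorem 1.** *Let $v$ be achievable. Against every opponent who attacks at most $k$ states, and for every $T$, Balanced subgame solving with target $v$ satisfies*

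$$R_T(v)\le 9nk^2$$

*if hands are independent, and $R_T(v)\le9n^3k^2$ in general.*

## 6 The Quadratic Loss Is Necessary

One might expect each attacked state to cost $O(n)$, since it has only $n$ unknown numbers. In fact $P_2$ can be made to relearn these numbers many times, once for each of her hands that must search for a safe state.

Fix integers $h\ge1$ and $1\le\ell\le k/2$. $P_1$'s hand $(i,b)$ is uniform on $\{1,\dots,h\}\times\{0,1\}$. Independently, $P_2$ holds $j\in\{1,\dots,\ell\}$ with probability $p_j$ proportional to $(200k)^{-j}$. She moves first, to one of $k$ states.

The game has hidden parameters. Each hand $j$ has a *home* state, and the homes are distinct. There is also a bit $b(s,j,i)$ for each $s,j,i$. In state $s$, $P_1$ has the following actions.

- $\mathrm{Play}_J$, for each set $J$ of $P_2$ hands none of which has home $s$. $P_2$ then guesses $g\in\{0,1\}^h$. Holding $(i,b)$, $P_1$ receives $-1$ if her hand is not in $J$ and $g_i=b$. Otherwise he receives $1$.
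- $\mathrm{Sell}_{j,i,b}$, for each $j,i$ and $b=b(s,j,i)$. It pays $1$ if the hands are $(i,b)$ and $j$, and $-1$ otherwise.

The only default action is $\mathrm{Play}_\emptyset$, which always earns 0. The value is also 0. Indeed, let each hand $j$ go to its home $s$ and guess $g_i=1-b(s,j,i)$. Then half of $P_1$'s hands receive $-1$ whatever they do.

**Theorem 2.** *Let $n\ge4$, $1\le\ell\le\min(k,n)/2$ and $T\ge n^3(200k)^{\ell+2}$. For every algorithm there is a game of value 0 with at most $n$ independent hands, and an opponent attacking at most $k$ states, such that*

$$R_T(0)\ge nk\ell/160 .$$

Taking $\ell=\lfloor k/2\rfloor$ shows that, for independent hands and $2\le k\le n$, the best possible bound over all $T$ is $\Theta(nk^2)$.

## 7 Playing without Knowing the Value

Without a target, $P_2$ must also decide how optimistic to be. A center-of-gravity method [3], with a weight that increasingly favors low levels, does this at a logarithmic cost.

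**Theorem 3.** *There is an algorithm that is given $k$ and $T$ but not the value, and satisfies*

$$R_T(v^*)=O\big(nk\log(nkT)\big)$$

*for arbitrarily correlated hands. Its time per round is polynomial in $n$, $k$, $T$ and the size of the current abstraction, including any newly generated subgame.*

Consider independent hands, a known value, $2\le k\le n$, and $T$ at least a sufficiently large polynomial in $nk$. Theorems 1–3 then determine the optimal regret as $nk\min\{k,\log T\}$, up to a factor $O(\log(nk))$.

In stochastic bandits, knowing the optimal payoff can make regret bounded [9]. The next theorem shows that this knowledge is essential to Theorem 1.

**Theorem 4.** *For every $R$ there is a finite family of games, each with $n=7$ independent hands and non-default actions in only two states, with the following property. Every algorithm that knows the family, but not which member is being played, has $R_T(v^*)>R$ for some member, opponent and $T$.*

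On the same family, an agent who is told the value has regret at most $252$ by Theorem 1.

## 8 Conclusion

Nested subgame solving reduces an unlimited set of opponent actions to finitely many unknown numbers in each attacked state. We showed that these numbers can be learned during play at a finite total cost when the value is known. We found the optimal order of that cost for independent hands and $k\le n$, and showed that no finite bound holds when the value is unknown. We leave open the optimal bound for $k>n$ and for correlated hands, and whether a finite bound can be achieved in polynomial time.

# Appendix: Supplementary Material

## A Proofs of the Lemmas

**Proof of Lemma 1.** Let $\sigma^*$ hold $P_1$ to $v$ in the full game. Where $r(s,x)>0$, let $w(s,x)$ be the supremum of his conditional payoff from $(s,x)$ against $\sigma^*$ in the full game. Elsewhere let $w(s,x)=0$. Each alternative payoff can be approached by real play, so this plan has level at most $v$. Taking $\sigma'$ to be the restriction of $\sigma^*$ shows that every shortfall is zero.

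For the second claim, restriction only removes options from $P_1$. It does not change the beliefs or alternative payoffs in previously attacked states. ∎

**Proof of Lemma 2.** Condition on the past and on $P_1$'s pure strategy $\tau$ for the round. Let $\tau'$ agree with $\tau$ until $\tau$ would play an off-tree action in a state not attacked in an earlier round. From that point $\tau'$ plays only default actions.

Run both strategies with the same randomness. Their payoffs differ only on $\mathcal N$, and by at most 2. The event $\mathcal O$, and the values of $s,a,x$ on it, are the same for both.

Under $\tau'$, an off-tree action $a$ is played only in a previously attacked state $s$. No state after $a$ has been visited before, so only default actions follow. Given $z$, $x$ and the fact that $s$ is reached, $P_2$'s hand has distribution $\beta(s,x)$. Hence $P_1$'s conditional payoff is at most $U_{s,a}(\sigma',x,\beta(s,x))$.

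If he took $w(s,x)$ at every such point instead, he would be following a strategy of the augmented game. That strategy earns at most $L(z)$. ∎

**Proof of Lemma 3.** Restrict to the support of $P$, and first suppose that every $r_j$ is positive. On positive vectors $Q$ define

$$F(Q)=\sum_{j=1}^m\ln\sum_zQ(z)r_j(z)-m\sum_zP(z)\ln Q(z).$$

This function is invariant under scaling of $Q$, and it tends to infinity at the boundary of the simplex. It therefore has a minimizer in the interior of the simplex, where all partial derivatives vanish:

$$\sum_{j}\frac{r_j(z)}{\mathbb E_Q[r_j]}=\frac{mP(z)}{Q(z)} .$$

Each term on the left is at most the right side, which is the claim. In general, apply this to the functions $r_j+\epsilon$ and take a limit point of $Q$ as $\epsilon\to0$. ∎

## B Proof of Theorem 1

By Lemma 1, admissible plans always exist. Let $\Phi_t$ be the maximum of (2) in round $t$. Let $\Phi'_t$ be the maximum of the same sum, with the same states and scales, over plans that are admissible after round $t$. By Lemma 1, their signatures are among those available in round $t$. Thus $0\le\Phi'_t\le\Phi_t$.

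**The total decrease is bounded.** The sum defining $\Phi_{t+1}$ has additional terms, for the new scale and for newly attacked states. The term for $(s,i)$ is at most $2^{-i}D\ln(6\cdot2^i)$, and each pair $(s,i)$ is added only once. Also $\Phi_1=0$. Therefore

$$\sum_{t=1}^T(\Phi_t-\Phi'_t)\le kD\sum_{i\ge1}2^{-i}\ln(6\cdot2^i)=kD\ln24\le3.2\,kD.\tag{3}$$

**An attack causes a decrease.** Suppose $\mathcal O$ occurs in round $t$, with action $a$ in state $s$. Let $P$ attain $\Phi_t$, and let $P'$ attain $\Phi'_t$. The derivative of $\Phi$ at $P$ in the direction $P'-P$ is at most zero. In particular, $P'$ gives no mass to a cell of $P$-probability zero, since the derivative would then be $+\infty$. Writing out the derivative gives

$$\sum_{s',i}2^{-i}\Big(H(P'_{s',i})+\mathrm{KL}(P'_{s',i}\,\|\,P_{s',i})-H(P_{s',i})\Big)\le0 .$$

Dropping the nonnegative divergences for $s'\ne s$, we obtain

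$$\Phi_t-\Phi'_t\ge\sum_{i=1}^t2^{-i}\,\mathrm{KL}(P'_{s,i}\,\|\,P_{s,i}).$$

If $\delta_{s,a}(z)>2^{1-i}$, then by (1) every plan in the cell of $z$ at $(s,i)$ has positive shortfall. All these plans are now inconsistent, so $P'$ gives that cell no mass. If $P'$ avoids a set of $P$-probability $\gamma$, then the divergence is at least $-\ln(1-\gamma)\ge\gamma$. Hence

$$\Phi_t-\Phi'_t\ge\sum_{i=1}^t2^{-i}\Pr_{z\sim P}\big[\delta_{s,a}(z)>2^{1-i}\big].$$

For every $\delta\in[0,2]$ we have

$$\sum_{i=1}^t2^{-i}\,\mathbf 1[\delta>2^{1-i}]\ge\delta/2-2^{-t}.$$

Indeed, if $i_0\le t$ is the first index counted, the sum is $2^{1-i_0}-2^{-t}$ and $\delta\le2^{2-i_0}$. If no index is counted, then $\delta\le2^{1-t}$. It follows that, on $\mathcal O$,

$$\mathbb E_{z\sim P}\,\delta_{s,a}(z)\le2(\Phi_t-\Phi'_t+2^{-t}).\tag{4}$$

**The decrease pays for the loss.** Let $m=k$ for independent hands and $m=nk$ in general. Condition on the past and on $P_1$'s pure strategy for round $t$. This strategy determines a set $\mathcal I$ of pairs $(s,x)$: those where $s$ was attacked earlier and where, holding $x$, he plays toward $s$ and takes his first off-tree action there. Call that action $a(s,x)$.

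Given $z$, the pair $(s,x)\in\mathcal I$ occurs with probability $r_z(s,x)$. The middle term of Lemma 2 is therefore at most

$$\sum_{(s,x)\in\mathcal I}\mathbb E_{z\sim Q}\big[r_z(s,x)\,\delta_{s,a(s,x)}(z)\big]\le m\sum_{(s,x)\in\mathcal I}\mathbb E_{z\sim Q}\big[r_z(s,x)\big]\;\mathbb E_{z\sim P}\big[\delta_{s,a(s,x)}(z)\big],$$

where the inequality is Lemma 3. The first expectation on the right is the probability that $(s,x)$ occurs in this round. By (4), the right side is at most $2m\,\mathbb E[\Phi_t-\Phi'_t+2^{-t}]$.

Every plan used has level at most $v$. Summing Lemma 2 over rounds and using (3),

$$R_T(v)\le2k+2m(3.2\,kD+1).$$

Since $n\ge2$, this is at most $9nk^2$ when $(m,D)=(k,n)$, and at most $9n^3k^2$ when $(m,D)=(nk,n^2)$. ∎

## C Proof of Theorem 2

Use the game of Section 6 with $h=\lfloor n/4\rfloor\ge n/8$. Choose the homes and bits uniformly at random. It suffices to bound the regret averaged over this choice.

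The *transcript* consists of all past actions and hands, and the outcomes of the checks described below. Given the transcript, the algorithm's private randomness is independent of the hidden parameters. The transcript therefore determines a mixed strategy for her next round, which $P_1$ can compute. Let $q_s(j)$ be the resulting probability that she holds $j$ and moves to $s$.

**The opponent.** $P_1$ proceeds in phases $j=1,\dots,\ell$. For each state he keeps a set $J_s$ of hands known not to have home $s$, initially empty. In phase $j$ the homes of all earlier hands are known. For such a home, $J_s$ contains every hand except its owner. For every other state, $J_s$ contains all earlier hands. A state is *open* if $j\notin J_s$. Each open state has a counter, which is zero at the start of the phase.

His *baseline* is to choose $\mathrm{Play}_{J_s}$ in each state $s$. Against a hand outside $J_s$, the payoffs of $(i,0)$ and $(i,1)$ cancel. Thus each state and each $i$ contribute a nonnegative amount, and the total is

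$$B=\sum_s\sum_{j'\in J_s}q_s(j').$$

If $B\ge p_j/(100k)$, he uses the baseline for this round.

Otherwise some open state $s$ has $q_s(j)\ge(p_j-B)/k\ge p_j/(2k)$. Earlier hands contribute at most $B<p_j/(100k)$ to this state. Later hands have total probability at most $p_j/(100k)$. So, given that $s$ is reached, she holds $j$ with probability at least $25/26$.

Let $i$ be one more than the counter of $s$. He uses the baseline, except that he chooses $\mathrm{Sell}_{j,i,b(s,j,i)}$ if $s$ is reached and he holds $(i,b(s,j,i))$. We say that a *probe* occurs if $s$ is reached and he holds $(i,0)$ or $(i,1)$. A probe increases the counter by one.

When a counter reaches $h$, he *checks* whether $s$ is the home of $j$. If it is not, he adds $j$ to $J_s$. If it is, he updates all the sets and begins the next phase. After the last phase he uses the baseline.

His behavior depends on a bit only during its probe, and on the homes only through checks. Given the transcript, the unprobed bits are therefore uniform, and the home of $j$ is uniform among the open states.

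**The gain from a probe.** Condition on a probe. With probability $1/2$ he Sells and expects at least $2\cdot\frac{25}{26}-1>0.8$. Otherwise he Plays with a uniform bit that is independent of her guess, and expects at least 0. All other contributions are nonnegative. His expected payoff in the round is thus at least $0.4$ times the probability of a probe, and that probability is at least $p_j/(2kh)$.

Let $M$ be the number of probes in $T$ rounds, and let $f$ be the probability that the phases are unfinished after $T$ rounds. Every round before they finish earns at least $p_\ell/(100kh)$ in expectation. Hence

$$R_T(0)\ge0.4\,\mathbb EM\qquad\text{and}\qquad R_T(0)\ge fT\,\frac{p_\ell}{100kh}.$$

We have $p_\ell\ge(200k)^{-\ell}$. If $f>1/8$, the second inequality and the assumption on $T$ give $R_T(0)\ge\ell kh$, and we are done.

Suppose $f\le1/8$. If the phases are unfinished, imagine completing them by probing and checking the remaining states in a fixed order. In phase $j$, the number of states checked is then uniform on $\{1,\dots,k-j+1\}$, so its mean is at least $k/4$. Each check requires $h$ probes. The completed process thus has at least $\ell kh/4$ probes in expectation, and never more than $\ell kh$. It follows that

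$$\mathbb EM\ge\ell kh\,(1/4-f)\ge\ell kh/8 .$$

Therefore $R_T(0)\ge\ell kh/20\ge nk\ell/160$. ∎

## D Proof of Theorem 3

We use three facts about log-concave distributions [17].

1. A halfspace containing the mean has probability at least $1/e$.
2. A one-dimensional log-concave density of variance 1 is at most 1.
3. A density proportional to the exponential of a linear function on a convex body can be sampled to any inverse-polynomial total variation error in polynomial time. This requires a membership oracle, an inscribed ball, and polynomial bounds on the slope and on the ratio of outer to inner radius.

**The convex body.** Write $W(s,x)=r(s,x)w(s,x)$. Define the weighted shortfall

$$\tilde\delta_{s,a}=\min_{\sigma'}\max_x\big(r(s,x)\,U_{s,a}(\sigma',x,\beta(s,x))-W(s,x)\big)^+,$$

where the product is 0 if $r(s,x)=0$. It vanishes exactly when $\delta_{s,a}$ does. It is a function of the $n$ numbers $\pi(s,\cdot),W(s,\cdot)$. It is 2-Lipschitz in the maximum norm, because $\sum_y\mu_s(x,y)\le1$. In this algorithm $P_2$ answers with a $\sigma'$ attaining $\tilde\delta_{s,a}$.

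Let $d=nk+1$ and $\epsilon=1/(nkT)$. Reserve one coordinate $\lambda$, and $k$ blocks of $n$ coordinates that are assigned to states as they are attacked. Let $Z_t\subseteq[-1,1]^d$ consist of the points for which some consistent plan has level at most $\lambda$ and has the given values of $(\pi,W)$ in the assigned blocks. Unassigned blocks are unconstrained.

In the variables $(\pi,W)$, the payoff of each pure $P_1$ strategy is linear. The sequence-form linear program therefore describes $Z_t$ as the projection of a polytope of polynomial size. By Lemma 1, $Z_{t+1}\subseteq Z_t$. Put $B_t=Z_t+[-\epsilon,\epsilon]^d$.

**The algorithm.** Let $\nu_t$ have density proportional to $e^{-t\lambda/6}$ on $B_t$. Find a point $c_t\in B_t$ with two properties. It is within $1/20$ of the mean of $\nu_t$ in the norm given by the inverse covariance, and its $\lambda$-coordinate is within $1/T$ of the mean's.

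By Chebyshev's inequality and fact 3, an average of polynomially many samples has both properties with probability at least $1-1/T$. Failures add $O(1)$ to the bound below, so we ignore them. Using linear programming, find a point of $Z_t$ within $\epsilon$ of $c_t$, and follow a corresponding plan $z_t$. Then

$$L(z_t)\le\mathbb E_{\nu_t}\lambda+1/T+\epsilon .$$

**The regret.** Call a round *large* if $\mathcal O$ occurs and $\tilde\delta_{s,a}(z_t)>4\epsilon$. The middle term of Lemma 2 is at most $2\Pr(\text{large})+4\epsilon nk$, since each of the at most $nk$ pairs $(s,x)$ with a small weighted shortfall contributes at most $4\epsilon$.

In a large round, $c_t\notin B_{t+1}$. Otherwise $z_t$ would be within $2\epsilon$ of a point with zero shortfall. So some halfspace containing $c_t$ misses $B_{t+1}$. By facts 1 and 2, this halfspace has probability at least $1/e-1/20>0.3$. Hence $\ln\nu_t(B_{t+1})\le-1/3$.

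Let $\Psi_t=\ln\int_{B_t}e^{-(t-1)\lambda/6}$. By Jensen's inequality,

$$\Psi_t-\Psi_{t+1}=\ln\mathbb E_{\nu_t}e^{\lambda/6}-\ln\nu_t(B_{t+1})\ge\tfrac16\big(\mathbb E_{\nu_t}\lambda+2\cdot\mathbf 1[\text{large}]\big).$$

We have $\Psi_1\le d\ln4$. For any achievable $v$, Lemma 1 shows that $B_{T+1}$ contains a cube of side $2\epsilon$ on which $\lambda\le v+\epsilon$. Thus

$$\Psi_{T+1}\ge d\ln(2\epsilon)-T(v+\epsilon)/6 .$$

Summing over rounds and applying Lemma 2 gives

$$R_T(v)\le6d\ln(2/\epsilon)+2k+O(1).$$

Let $v$ decrease to $v^*$. ∎

## E Proof of Theorem 4

**Caps.** The simplex of distributions on five points contains a three-dimensional sphere of constant radius. Choose $N$ points $e_1,\dots,e_N$ on it with mutual distances $\Omega(N^{-1/3})$. On the sphere, squared distance from $e_j$ agrees with an affine function. On the simplex, every affine function is linear. Hence there are vectors $a_j\in[-1,1]^5$ and a number $\delta=\Theta(N^{-2/3})$, with $\delta\le1$, such that

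$$\langle a_j,e_j\rangle=\delta,\qquad\langle a_j,e_l\rangle\le0\quad(l\ne j).$$

Given $R\ge0$, take $N$ so large that $N\delta/8>R$. Set

$$\kappa=1/22,\qquad\epsilon=\kappa\delta/4,\qquad\rho=\frac{\delta^2}{64(R+1)}.$$

For $1\le j\le N+1$ and $q\in\mathbb R^5$, define

$$g_j(q)=\min_{\theta}\Big(\kappa\Big\|q-\sum_{l=j}^N\theta_l\rho^le_l\Big\|_1-\epsilon\sum_{l=j}^N\theta_l\rho^l\Big),$$

where $\theta\ge0$ and $\sum_l\theta_l\le1$. Then $g_j\le g_{j+1}$ and $g_j(q)\ge-\epsilon\|q\|_1$. By linear programming duality, $g_j$ is the maximum of finitely many *pieces* $b-\langle f,q\rangle$ with $\|f\|_\infty\le\kappa$ and $|b|\le\kappa$.

**The games.** $P_1$ has one hand. $P_2$ has hands $0,\dots,5$, each of probability $1/6$. She chooses Stop or Go, and $P_1$ then takes an action that ends the game. Let $q_y$ be the probability that she holds $y$ and chooses Go, and let $q=(q_1,\dots,q_5)$.

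After Stop, the action for a piece $b-\langle f,q\rangle$ pays $f_y$ against hand $y\ge1$. Against hand 0 it pays $f_0=6b-\sum_{y\ge1}f_y$, so $|f_0|\le1/2$. Its contribution to the expected payoff is $b-\langle f,q\rangle-f_0q_0$.

After Go, every action pays 1 against hand 0. Against the other hands, the default action pays 0 and action $a_l$ pays the corresponding coordinate of $a_l$.

Game $G_j$ contains the pieces of $g_1,\dots,g_j$ and the actions $a_1,\dots,a_{j-1}$. One fixed piece of $g_1$ is the default after Stop. For $j\le N$, the strategy $q=\rho^je_j$, $q_0=0$ shows that $G_j$ has value at most $-\epsilon\rho^j$. Always stopping shows that $G_{N+1}$ has value at most 0.

**The opponent.** As in Appendix C, $P_1$ computes $(q_0,q)$ from the transcript and proceeds in phases. In phase $j$ he answers Stop with a piece attaining $g_j(q)$. Call the round *exposed* if $\langle a_j,q\rangle\ge\frac\delta2\|q\|_1$. He answers Go with $a_j$ if the round is exposed and $a_j$ exists, and with the default action otherwise.

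The phase ends when she chooses Go in an exposed round. In $G_j$ he plays best responses once phase $\min(j,N)$ has ended.

His expected payoff in a round of phase $j$ satisfies the following bounds.

- In an exposed round where $a_j$ exists, it is at least $(\delta/2-\epsilon)\|q\|_1+q_0/2\ge\frac\delta4\Pr(\text{Go})$.
- In an exposed round where $a_j$ does not exist, it is at least $-\epsilon\Pr(\text{Go})$.
- In any other round, it is at least $g_j(q)\ge-\kappa\rho^{j+1}$.

To prove the last inequality, take a minimizing $\theta$. Put $\alpha=\theta_j\rho^j$ and $\gamma=\sum_{l>j}\theta_l\rho^l\le\rho^{j+1}$, and let $\eta$ be the norm in the definition of $g_j$. Since the round is not exposed,

$$\delta\alpha-\gamma-\eta<\tfrac\delta2(\alpha+\gamma+\eta).$$

This gives $\alpha+\gamma\le4(\gamma+\eta)/\delta$. Hence $g_j(q)=\kappa\eta-\epsilon(\alpha+\gamma)\ge-\kappa\gamma$.

**The contradiction.** Suppose an algorithm has regret at most $R$ in every $G_j$, for every $T$. Play is identical in $G_j,\dots,G_{N+1}$ until $P_1$'s last move of phase $j$. So the expected length $\Lambda_j$ of that phase is the same in all these games. The expected sum of $\Pr(\text{Go})$ over its exposed rounds equals the probability that the phase ends.

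We show by induction on $j$ that $\Lambda_j$ is finite, and that in every later game phase $j$ gives $P_1$ an expected total of at least $\delta/8$.

Consider $G_j$. Its value is negative, so by induction the earlier phases contribute nonnegative regret. So do the best responses after phase $j$. Each round of phase $j$ contributes at least $\epsilon\rho^j-\kappa\rho^{j+1}\ge\epsilon\rho^j/2$, less $\epsilon\Pr(\text{Go})$ if it is exposed. Letting $T\to\infty$ gives

$$\epsilon\rho^j\Lambda_j/2-\epsilon\le R,\qquad\text{so}\qquad\Lambda_j\le\frac{2(R+1)}{\epsilon\rho^j}.$$

In particular the phase ends almost surely. In every later game its expected total payoff is at least

$$\frac\delta4-\kappa\rho^{j+1}\Lambda_j\ge\frac\delta4-\frac{8\rho(R+1)}{\delta}=\frac\delta8 .$$

This completes the induction. The regret in $G_{N+1}$ therefore has limit inferior at least $N\delta/8>R$, a contradiction. ∎

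**Arbitrary equilibria.** The same caps justify the claim made in Section 2. Give $P_1$ one hand and $P_2$ five equally likely hands. Let Stop and the default action after Go pay 0, and let $a_1,\dots,a_N$ be off-tree actions after Go. The value is 0. If $a_j$ is the first undiscovered action, then $q=e_j/5$ is optimal in the current abstraction and loses $\delta/5$ to $a_j$. An agent that always selects this equilibrium has regret $N\delta/5=\Omega(T^{1/3})$ after $T=N$ rounds.
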